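# The size of the efficient set in Euclidean constrained location problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multiobjective Euclidean location problem with a closed convex feasible set $S\subseteq\mathbb R^n$, the efficient set is the projection onto $S$ of the convex hull of the demand points. We determine how large its $k$-dimensional measure can be, where $k$ is the dimension of that hull and $1\le k<n$. If $S$ has diameter at most 1 and the demand points have diameter at most $T\ge2$, the worst case is of order $T^{\min\{k,\,n-k-1\}/2}$. We also find the exact order when the distance from $S$ to the affine hull of the demand points is bounded. For $n\ge3$ and two demand points at distance $T$, one of which is feasible and within distance 1 of all of $S$, the supremum of the length is $(\frac12\log T)^{1/2}+o(1)$. The proofs rest on the fact that all efficient sets with the same Pareto front are twisted copies of a single efficient set in $\mathbb R^{k+1}$.

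*efficiency; location theory; closest-point projection; Hausdorff measure*

## 1. The model

A facility has to be placed in a nonempty closed convex set $S\subseteq\mathbb R^n$, and every point of a finite set $A\subset\mathbb R^n$ of demand points wants it nearby in the Euclidean norm. A point of $S$ is *efficient* if no point of $S$ is at least as close to every demand point and strictly closer to one. The efficient points form the set $E(A,S)$, and their vectors of distances to $A$ form the *front*. The minimizers over $S$ of positively weighted sums of the distances form the *Weber set* $\mathrm{PE}(A,S)$.

Write $H(A)$ for the convex hull of $A$. Carrizosa, Conde, Fernández and Puerto (1993) proved that

$$E(A,S)=\operatorname{proj}_S H(A),\qquad \mathrm{PE}(A,S)=(A\cap S)\cup\operatorname{proj}_S\operatorname{ri}H(A).\tag{1}$$

Let $k=\dim H(A)$, with $1\le k\le n-1$, and let $\operatorname{vol}_k$ denote $k$-dimensional Hausdorff measure. The number $\operatorname{vol}_kE(A,S)$ measures how much choice remains once the dominated locations are discarded. By (1), it equals $\operatorname{vol}_k\mathrm{PE}(A,S)$ and is at most $\operatorname{vol}_kH(A)$.

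We ask how large it can be when $S$ is small and the demand is widely spread. For $k=n-1$ it is bounded in terms of the diameter of $S$ alone. This fails for every smaller $k$, and Theorem 3 gives the exact order of growth in all cases.

Later work on (1) concerns other norms (Ndiaye and Michelot, 1998) and quadratic objectives (Auger et al., 2026). We know of no sharp estimate of the measure. The closest results come from two other subjects. A Tikhonov regularization path can have infinite length (Bolte and Pauwels, 2022, following Torralba). Shadow boundaries of convex bodies have finite measure on average (Steenaerts, 1985), but typically infinite measure in the sense of Baire category (Gruber and Sorger, 1989).

We choose coordinates so that $\mathbb R^n=\mathbb R^k\times\mathbb R^{r+1}$, where $r=n-k-1$ and $\mathbb R^k$ is the affine hull of $A$. We identify $s\in\mathbb R^k$ with $(s,0)$ and put

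$$H=H(A),\qquad m=\min\{k,r\}.$$

The orthogonal projection onto $\mathbb R^k$ is $\pi$. For a locally Lipschitz map $F$ on a subset of $\mathbb R^k$, the quadratic form $v\mapsto|DF\,v|^2$ is written $|dF|^2$, and $JF$ is the square root of its determinant. The area formula (Federer, 1969) states that $\int JF$ is the $\operatorname{vol}_k$-measure of the image, counted with multiplicity.

By the variational characterization of closest points, a map $p:H\to\mathbb R^n$ is the restriction of the projection onto some closed convex set iff

$$\langle s-p(s),\,p(s)-p(t)\rangle\ge0\quad\text{for all }s,t\in H.\tag{2}$$

We then call $p$ a *projection*. The convex set may be taken to be the convex hull of $p(H)$. It may also be enlarged by any points $z$ that satisfy $\langle s-p(s),p(s)-z\rangle\ge0$ for all $s\in H$. Exchanging $s$ and $t$ in (2) and adding gives

$$|p(s)-p(t)|^2\le\langle s-t,\,p(s)-p(t)\rangle.\tag{3}$$

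In particular, both $p$ and $s\mapsto s-p(s)$ are nonexpansive.

## 2. Efficient sets with a given front

Write a map $p:H\to\mathbb R^n$ as $p=(x,h\omega)$, with $x(s)\in\mathbb R^k$, $h(s)\ge0$, and $\omega(s)$ a unit vector of $\mathbb R^{r+1}$. Set

$$p_0=(x,h):H\to\mathbb R^{k+1},\qquad \Delta(s,t)=\langle s-p_0(s),\,p_0(s)-p_0(t)\rangle.$$

**Lemma 1.** *The map $p$ is a projection iff*

$$h(s)h(t)\,|\omega(s)-\omega(t)|^2\le2\Delta(s,t)\quad\text{for all }s,t\in H.\tag{4}$$

*In that case $p_0$ is a projection in $\mathbb R^{k+1}$.*

**Proof.** The left side of (2) equals $\Delta(s,t)-h(s)h(t)\bigl(1-\langle\omega(s),\omega(t)\rangle\bigr)$, which gives (4). Moreover, (4) implies $\Delta\ge0$, and this is (2) for $p_0$. ∎

When $p=\operatorname{proj}_S$, we call $E_0=p_0(H)$ the *profile* of $E(A,S)$. Its diameter is at most that of $S$. It determines $p_0$, which is the projection onto its convex hull.

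The distances from a point $(x,y)$ to the demand points determine $(x,|y|)$, and conversely. Hence two efficient sets have the same front iff they have the same profile. Lemma 1 describes all of them: each point of the profile is rotated about the affine hull of $A$, subject only to (4).

Let $\rho(s)=|s-p_0(s)|=|s-p(s)|$, and let $\nu=(s-p_0)/\rho$ wherever $\rho>0$. Put $U=\{s\in H:h(s)>0\}$.

**Lemma 2.** *Let $p=\operatorname{proj}_S$. The derivative $G=Dx$ is almost everywhere symmetric and, as a quadratic form, satisfies $|dp|^2\le G$. Furthermore,*

$$\operatorname{vol}_kE(A,S)=\int_HJp,\qquad \operatorname{vol}_kx(H)=\int_H\det G.$$

*Almost everywhere on $U$, the form $b=\rho\langle d\nu,dp_0\rangle$ satisfies*

$$|dp|^2=|dp_0|^2+h^2|d\omega|^2,\qquad h^2|d\omega|^2\le b=G-|dp_0|^2,\tag{5}$$

*and $\det G=(h/\rho)\,Jp_0$.*

**Proof.** The Lipschitz map $x$ is the gradient of the convex function $s\mapsto\max_{z\in S}(\langle s,z\rangle-|z|^2/2)$. Hence $G$ is symmetric almost everywhere, and (3) gives $|dp|^2\le G$.

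The fibres of $p$ and of $x$ in $H$ are convex, so each nonempty fibre is a single point or an infinite set. Since the integrals are finite, the area formula shows that the values with infinite fibres form a null set. This proves the two integral identities.

The first identity in (5) follows from $\langle\omega,d\omega\rangle=0$. Since $\Delta(s,\cdot)$ is minimal at $s$, we have $\langle\nu,dp_0\rangle=0$. Differentiating $s=p_0+\rho\nu$ then gives

$$G=\langle ds,dp_0\rangle=|dp_0|^2+b,$$

and the rest of (5) follows.

Finally, $Dp_0$ takes its values in $\nu^\perp$. The orthogonal projection of $\nu^\perp$ onto $\mathbb R^k$ multiplies volumes by $|\nu_{k+1}|=h/\rho$, which gives the formula for $\det G$. ∎

For a smooth, positively curved profile, the pointwise restriction (5) is the only obstacle to making the efficient set large. The proof uses small rapid corrugations, an idea due to Nash (1954). We regard $\mathbb R^{k+1}$ as the subspace of points $(x,0,\dots,0,h)$ of $\mathbb R^n$.

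**Theorem 1.** *Let $S_0\subset\mathbb R^{k+1}$ be closed and convex. Suppose that $E_0=\operatorname{proj}_{S_0}H$ lies in $\{h>0\}$, and that near $E_0$ the boundary of $S_0$ is $C^2$ with principal curvatures $\kappa_1\ge\dots\ge\kappa_k>0$. Then the supremum of $\operatorname{vol}_kE(A,S)$, over all closed convex $S\subseteq\mathbb R^n$ for which the profile is $E_0$, equals*

$$I=\int_H\prod_{i=1}^m(1+\rho\kappa_i)^{1/2}\,Jp_0,$$

*where the curvatures are taken at $p_0(s)$. The supremum is approached by the convex hulls of sets $p(H)$, with $p$ a projection uniformly as close to $p_0$ as desired. If $n\ge2k+1$, then $I=\int_H(\det G)^{1/2}$.*

**Proof.** The map $p_0=\operatorname{proj}_{S_0}$ is $C^1$ near $H$. Following the normal line from a boundary point to $\mathbb R^k$ gives a $C^1$ left inverse, so $p_0$ is an injective immersion on $H$. The eigenvalues of $b$ relative to $|dp_0|^2$ are $\rho\kappa_1,\dots,\rho\kappa_k$. Together with (5), this proves the last assertion.

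The form $h^2|d\omega|^2$ is at most $b$. It has rank at most $r$, because $\omega$ takes values in an $r$-dimensional sphere. Its $i$th largest eigenvalue relative to $|dp_0|^2$ is therefore at most $\rho\kappa_i$, and is zero for $i>r$. By Lemma 2, $\operatorname{vol}_kE(A,S)\le I$.

For the converse we may assume $r\ge1$. Put $g=b/h^2$ and $s_\tau=s+\tau(t-s)$. Since $\langle\nu,dp_0\rangle=0$,

$$\Delta(s,t)=\rho(s)\int_0^1\langle\nu(s_\tau)-\nu(s),\,Dp_0(s_\tau)(t-s)\rangle\,d\tau.$$

It follows that, uniformly on $H$,

$$\frac{2\Delta(s,t)}{h(s)h(t)}=g_s(t-s)+o(|t-s|^2).\tag{6}$$

Also $\Delta(s,t)>0$ for $s\ne t$, because the tangent hyperplane at $p_0(s)$ meets $S_0$ only at that point.

Fix a small $\varepsilon>0$. Take finitely many disjoint closed cubes in $H$ that cover all but a fraction $\varepsilon$ of it. Take them so small that $|dp_0|^2$, $g$, $h$ and the integrand of $I$ vary by a factor of at most $1+\varepsilon$ on each.

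On each cube choose linear coordinates $\xi_1,\dots,\xi_k$ in which, at the centre,

$$|dp_0|^2=\sum d\xi_i^2,\qquad g=\sum g_i\,d\xi_i^2,\qquad g_i=\rho\kappa_i/h^2.$$

Choose also a Lipschitz function $\chi$ with values in $[0,1]$, supported in the cube and equal to 1 on a subcube of relative volume $1-\varepsilon$. For $\delta>0$ put

$$w_i=(1-2\varepsilon)\,\chi\,g_i^{1/2}\operatorname{dist}(\xi_i,\delta\mathbb Z)\quad(i\le m),\qquad w_i=0\quad(m<i\le r).$$

With $w=0$ outside the cubes, this defines a Lipschitz map $w:H\to\mathbb R^r$ with $|w|=O(\delta)$. The terms containing $d\chi$ are $O(\delta)$, so $|dw|^2\le(1-\varepsilon)^2g$ almost everywhere when $\delta$ is small.

Let $\omega=(w,1)/(1+|w|^2)^{1/2}$, so that $|\omega(s)-\omega(t)|\le|w(s)-w(t)|$. We verify (4). The form $g$ is continuous and positive definite on the compact convex set $H$. By (6), there is thus an $\eta>0$, independent of $\delta$, such that (4) holds for $|s-t|\le\eta$. For $|s-t|\ge\eta$ the right side of (4) has a positive lower bound, while the left side is $O(\delta^2)$.

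So $p=(x,h\omega)$ is a projection for small $\delta$, and $p\to p_0$ uniformly as $\delta\to0$. Since $|d\omega|^2\ge|dw|^2/(1+|w|^2)^2$, for small $\delta$ we have, almost everywhere on each subcube,

$$|dp|^2\ge(1-O(\varepsilon))\Bigl(\sum_{i\le k}d\xi_i^2+\sum_{i\le m}\rho\kappa_i\,d\xi_i^2\Bigr),$$

with coefficients taken at the centre. Hence $\int_HJp\ge(1-O(\varepsilon))I$. ∎

## 3. Efficient sets in a bounded region

The first bound does not depend on $n$.

**Theorem 2.** *For every nonempty closed convex set $S$,*

$$\operatorname{vol}_kE(A,S)\le\bigl(\operatorname{vol}_kH(A)\cdot\operatorname{vol}_k\pi S\bigr)^{1/2}.$$

*If $n\ge2k+1$, then for every $A$ and every $\lambda\in(0,1)$, equality is approached by compact convex sets with $\pi S=\lambda H$ and $\operatorname{diam}S\to\lambda\operatorname{diam}A$.*

**Proof.** By Lemma 2 and the Cauchy–Schwarz inequality,

$$\int_HJp\le\int_H(\det G)^{1/2}\le\bigl(\operatorname{vol}_kH\cdot\operatorname{vol}_kx(H)\bigr)^{1/2},$$

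and $x(H)\subseteq\pi S$.

For the second part, apply Theorem 1 to

$$S_0=\Bigl\{(x,h):h\ge\bigl(h_0^2+\tfrac{1-\lambda}{\lambda}|x|^2\bigr)^{1/2}\Bigr\},\qquad h_0>0.\tag{7}$$

Minimizing $|s-x|^2+h^2$ gives $x(s)=\lambda s$, so $G=\lambda|ds|^2$. As $h_0\to\infty$, both $h-h_0$ and $dh$ tend to zero uniformly on $H$. Thus $\operatorname{diam}E_0\to\lambda\operatorname{diam}A$, $Jp_0\to\lambda^k$ and $1+\rho\kappa_i\to1/\lambda$. Therefore, for any $n>k$,

$$I\to\lambda^{k-m/2}\operatorname{vol}_kH.\tag{8}$$

For $m=k$ this is the assertion. ∎

In particular, two demand points have an efficient set of length at most $(\operatorname{diam}A\cdot\operatorname{diam}S)^{1/2}$, and the constant 1 is best possible already in $\mathbb R^3$.

The growth is slower if there are too few directions in which to rotate, or if the affine hull of $A$ passes close to $S$. For $T\ge2$ and $0\le L\le\infty$, let $V(T,L)$ be the supremum of $\operatorname{vol}_kE(A,S)$ over all compact convex $S$ and finite $A$ in $\mathbb R^n$ such that

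$$\dim H(A)=k,\qquad \operatorname{diam}S\le1,\qquad \operatorname{diam}A\le T,\qquad \operatorname{dist}(S,\operatorname{aff}A)\le L.$$

**Theorem 3.** *Let $\ell=\min\{L+1,T/2\}$. Up to positive factors depending only on $n$,*

$$V(T,L)\asymp\begin{cases}T^{(n-k-1)/2}&\text{if }k+1\le n\le2k,\\[2pt](\ell\,T^{k-1})^{1/2}&\text{if }n\ge2k+1\text{ and }k\ge2,\\[2pt](\ell\log(T/\ell))^{1/2}&\text{if }n\ge3\text{ and }k=1.\end{cases}$$

*In particular, $V(T,\infty)\asymp T^{\min\{k,\,n-k-1\}/2}$. The lower bounds hold with only $k+1$ demand points, one of them within distance $L$ of $S$.*

**Proof.** The letters $c$ and $C$ stand for positive constants depending only on $n$.

*Upper bounds.* The set $p(H\setminus U)$ lies in $S\cap\mathbb R^k$ and has measure at most 1. It is therefore enough to bound $\int_UJp$, and we may assume $U\ne\emptyset$.

Let $\rho$ attain its maximum on $H$ at $s_*$. Put $\sigma=\rho(s_*)/T$, and define $q=p_0+\sigma\nu$ on $U$. The point $q(s)$ lies on the boundary of the convex body formed by the points within distance $\sigma$ of the convex hull of $E_0$, and its projection onto that hull is $p_0(s)$. Thus $q(s)$ determines the line $p_0(s)+\mathbb R\nu(s)$, which meets $\mathbb R^k$ only at $s$. So $q$ is injective.

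Since $s\mapsto s-p_0(s)$ is nonexpansive, $|\nu(s)-\nu(s_*)|\le2T/\rho(s_*)$. Hence $q(U)$ lies in a ball of radius 3. Surface area is monotone under inclusion of convex bodies, so

$$\int_UJq\le C.\tag{9}$$

As $\langle d\nu,dp_0\rangle\ge0$, we have $|dq|^2\ge|dp_0|^2$ and $|dq|^2\ge4\sigma\langle d\nu,dp_0\rangle$. By (5), $h^2|d\omega|^2\le(T/4)|dq|^2$. The form on the left has rank at most $r$, so

$$Jp\le(1+T/4)^{r/2}Jq.$$

With (9), this is the upper bound in the first case.

For the other cases, Lemma 2 gives $Jp\le((h/\rho)Jp_0)^{1/2}\le((h/\rho)Jq)^{1/2}$. By (9),

$$\int_UJp\le C\Bigl(\int_Uh/\rho\Bigr)^{1/2}.$$

If $\ell=T/2$, it suffices to use $h/\rho\le1$ and $\operatorname{vol}_kH\le T^k$. Otherwise $\ell=L+1$. Place the origin at a point of $\mathbb R^k$ nearest to $S$. Then $h\le\ell$ and $|x|\le1\le\ell$, so $h/\rho\le\min\{1,2\ell/|s|\}$. Consequently

$$\int_Uh/\rho\le\int_{|s|\le T}\min\{1,2\ell/|s|\}\,ds+\frac{2\ell}{T}\operatorname{vol}_kH.$$

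This is at most $C\ell T^{k-1}$ if $k\ge2$, and at most $C\ell\log(T/\ell)$ if $k=1$.

*Lower bounds.* Since $V$ is nondecreasing in $L$, we may assume $\ell=L+1$. At the cost of a constant factor, we may also assume that $L=0$ or $L\ge1$.

For $0<\alpha\le1$ and $\gamma>0$, consider the convex set

$$S_0=\{(x,h):|x|\le f(h)\},\qquad f(h)=1+\frac\alpha\gamma\bigl(1-e^{-\gamma(h-\ell)}\bigr).$$

We use only the band $\ell\le h\le\ell+1$ of its boundary, where $1\le f\le2$, $0<f'\le\alpha$ and $f''=-\gamma f'$.

At the point $(f(h)\theta,h)$, with $|\theta|=1$, the outer normal has direction $(\theta,-f')$. The normal ray meets $\mathbb R^k$ at $t(h)\theta$ after a distance $\rho$, where

$$t(h)=f+h/f',\qquad \rho=h(1+f'^2)^{1/2}/f'.$$

The function $t$ is increasing, since $t'=f'+(1+\gamma h)/f'$. The curvature $\kappa'$ of the meridian and the common value $\kappa''$ of the other $k-1$ principal curvatures satisfy

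$$\rho\kappa'=\frac{\gamma h}{1+f'^2}\ge\frac{\gamma\ell}2,\qquad \rho\kappa''=\frac h{ff'}\ge\frac\ell{2\alpha}.\tag{10}$$

We apply Theorem 1 with a simplex $H'$ in place of $H$.

If $k=1$, take $\alpha=1$, $\gamma=\log(T/\ell)$ and $H'=[t(\ell),t(\ell+1)]\subset(0,3T]$. The projection of $H'$ has length at least 1, so (10) gives $I\ge c(\ell\log(T/\ell))^{1/2}$ for $n\ge3$. For $n=2$ we have $I\ge1$.

If $k\ge2$, take $\alpha=\ell/T$ and $\gamma=1$. Then $t(\ell)\le3T/2$, $t(\ell+1)\ge5T/2$, and $t'\le10T$ on the band. Let $H'=T\Sigma$, where $\Sigma$ is a fixed $k$-simplex in $\{3/2\le|s|\le5/2\}$. It projects into the band, and on it

$$Jp_0\ge(f/t)^{k-1}/t'\ge cT^{-k}.$$

By (10), $k-1$ of the numbers $\rho\kappa_i$ are at least $T/2$, and the remaining one is at least $\ell/2$. Hence $I\ge cT^{r/2}$ if $r\le k-1$, and $I\ge c(\ell T^{k-1})^{1/2}$ if $r\ge k$.

In each case Theorem 1 provides a projection $p$ on $H'$ with $\operatorname{vol}_kp(H')\ge I/2$, such that the convex hull $S$ of $p(H')$ has diameter at most $C$.

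If $L\ge1$, the origin is within distance $CL$ of $S$. If $L=0$, the origin can be added to $S$ without changing $p$. Indeed, $\langle s-p,p\rangle=\langle s-p_0,p_0\rangle$ has the sign of $f-hf'$, which equals $1-\alpha\ge0$ at $h=1$ and increases with $h$.

Finally, let $A$ be the vertex set of a $k$-simplex of diameter at most $CT$ that contains $H'$ and has the origin as a vertex. By (1), $E(A,S)\supseteq p(H')$. Shrinking the whole configuration by a constant factor makes it admissible. ∎

## 4. Two demand points

The logarithmic case can be solved up to an additive error that tends to zero. Let $\Lambda(T)$ be the supremum of the length of $E(\{a_1,a_2\},S)$ when $|a_1-a_2|=T$ and $S$ is a closed convex set that contains $a_1$ and lies in the unit ball centred at $a_1$.

**Theorem 4.** *Let $n\ge3$, $T\ge e^2$ and $0<\varepsilon\le1$. Then*

$$\frac{\log T}{(2+2\log T)^{1/2}}\le\Lambda(T)\le\varepsilon+\Bigl(\frac12\log\frac T\varepsilon\Bigr)^{1/2}.$$

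*Hence $\Lambda(T)=(\frac12\log T)^{1/2}+o(1)$ as $T\to\infty$.*

**Proof.** Take $a_1=0$ and $H=[0,T]$. By (2), $\langle s-p,p'\rangle=0$ almost everywhere, that is, $sx'=(|p|^2)'/2$. Since $|p'|^2\le x'$ and $|p|\le1$, we get $\int_0^Ts|p'|^2\,ds\le1/2$. The upper bound follows from $|p'|\le1$ on $[0,\varepsilon]$ and the Cauchy–Schwarz inequality on $[\varepsilon,T]$.

For the lower bound, put $\beta=1/(2+2\log T)\le1/6$. For $1\le s\le T$ define

$$x(s)=\beta(3-1/s),\qquad h(s)=\bigl(2\beta(1+\log s)-x(s)^2\bigr)^{1/2}.$$

Then $0<x<1/2$, $x'=\beta/s^2$ and $(h^2)'/2=(s-x)x'>0$. In particular $h^2\ge h(1)^2=2\beta-4\beta^2\ge4\beta/3$, and

$$\frac{h'}h\le\frac\beta{sh^2}\le\frac3{4s}<\frac5{6s}\le\frac{1-x'}{s-x}.$$

So $dx/dh=h/(s-x)$ has negative derivative. The curve $p_0=(x,h)$ is therefore an arc of the graph $x=f(h)$ of a concave function that is smooth near the arc, with $f''<0$ there.

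The vector $s-p_0=(s-x,-h)$ is a positive multiple of $(1,-f')$, so $p_0$ is the projection onto $\{x\le f(h)\}$. By Theorem 1, there are projections $p=(x,h\omega)$ on $[1,T]$ whose images have length arbitrarily close to

$$\int_1^T(x')^{1/2}\,ds=\beta^{1/2}\log T.$$

They satisfy $|p|^2=2\beta(1+\log s)\le1$. Moreover,

$$\langle s-p,p\rangle=\beta(3s-1)-2\beta(1+\log s)\ge0,$$

so we may take for $S$ the convex hull of $p([1,T])$ and the origin. The last assertion follows with $\varepsilon=1/\log T$. ∎

With $a_1=0$ and $u=a_2/T$, the point $p(s)$ minimizes $-\langle u,z\rangle+|z|^2/(2s)$ over $z\in S$. Theorem 4 thus gives the worst-case length of the Tikhonov path of a linear objective over a convex subset of the unit ball containing the origin, for $n\ge3$. It is a quantitative counterpart of the example of Bolte and Pauwels (2022). A square root of a logarithm also appears in the length of gradient flows of quadratic functions (Gupta, Balakrishnan and Ramdas, 2021), but there it requires growing dimension.

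## 5. Extensions

In the examples above, $S$ changes with the demand points. A single feasible set is enough to produce unbounded measure, and in the sense of category most convex bodies do so. This parallels the theorem of Gruber and Sorger (1989).

**Theorem 5.** *Let $1\le k\le n-2$. The convex bodies $S$ for which $\operatorname{vol}_kE(A,S)$ is unbounded, as $A$ ranges over the sets of $k+1$ affinely independent points, form a dense $G_\delta$ set in the Hausdorff metric.*

**Proof.** Let $\mathcal O_N$ be the set of bodies with $\operatorname{vol}_kE(A,S)>N$ for some such $A$. It suffices to show that $\mathcal O_N$ is open and dense.

If $S_j\to S$, the nonexpansive maps $\operatorname{proj}_{S_j}$ converge uniformly on $H$ to $\operatorname{proj}_S$. The $k\times k$ minors of their derivatives then converge weakly\* in $L^\infty$ (see Dacorogna, 2008). As $Jp$ is the Euclidean norm of the vector of minors, $\int_HJp$ is lower semicontinuous in $S$. So $\mathcal O_N$ is open.

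Now fix a convex body $K$ and $\varepsilon>0$. Use (7) with $H=T\Sigma$, where $\Sigma$ is a $k$-simplex of diameter 1, and $\lambda=\varepsilon/(4T)$. Since $m\ge1$, the limit in (8) exceeds $N$ for large $T$. Fix such a $T$ and take $h_0$ large. Theorem 1 gives a projection $p$ with $\operatorname{vol}_kp(H)>N$ and $\operatorname{diam}p(H)<\varepsilon/2$, for which the directions of all vectors $s-p(s)$ are as close to $-e_n$ as we wish.

Let $z_0$ minimize the last coordinate on $K$. Translate $H$ and $p(H)$ together so that $p(H)$ contains $z_0-\varepsilon e_n$. For $z\in K$ and $s\in H$,

$$\langle-e_n,\,p(s)-z\rangle\ge\varepsilon/2,\qquad |p(s)-z|\le\operatorname{diam}K+2\varepsilon.$$

Hence $\langle s-p(s),p(s)-z\rangle\ge0$, provided the directions were taken close enough to $-e_n$. So $p$ is also the projection onto the convex hull of $K\cup p(H)$. This body belongs to $\mathcal O_N$ and is within $2\varepsilon$ of $K$. ∎

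On the other hand, a random shift of the demand on its own scale removes the growth for every $S$, in analogy with Steenaerts (1985).

**Theorem 6.** *Let $S$ be compact and convex, and let $Z$ be uniformly distributed in a cube of $\mathbb R^n$ with side $\operatorname{diam}A$. The expected value of $\operatorname{vol}_kE(A+Z,S)$ is at most $\binom nk(\operatorname{diam}S)^k$.*

**Proof.** Put $T=\operatorname{diam}A$ and $D=\operatorname{diam}S$, and use coordinates parallel to the edges of the cube. The derivative $M$ of $\operatorname{proj}_S$ exists and is symmetric positive semidefinite almost everywhere in $\mathbb R^n$. Its Jacobian along any $k$-plane is at most the product of its $k$ largest eigenvalues, and hence at most the sum of its $\binom nk$ principal minors of order $k$.

By Lemma 2, the integral of one such minor over a $k$-dimensional cube parallel to the corresponding coordinate plane is at most $D^k$. Its mean over any translate of the $n$-dimensional cube is therefore at most $(D/T)^k$. By Fubini's theorem, the expected value is at most $\binom nk(D/T)^k\operatorname{vol}_kH$, and $\operatorname{vol}_kH\le T^k$. ∎

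We have not determined the best constants in Theorem 3, nor whether Theorem 1 extends to profiles that are not smooth and positively curved.
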